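# Tight First-Order Bounds for Euclidean Single-Facility Location with MAC Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In facility location with mostly approximately correct (MAC) advice, a mechanism receives a predicted location for every agent, and a $\delta$-fraction of the predictions may be arbitrarily wrong. Barak, Gupta and Talgam-Cohen obtained the approximation ratio $1+4\delta+O(\delta^2)$ for one facility. They asked whether it helps to know which prediction belongs to which report.

We determine the best coefficient of $\delta$ for strategyproof mechanisms in every Euclidean dimension $d\ge2$, when $\delta$ is known and the remaining predictions are exact. As $\delta\to0$, the optimal ratio is $1+2\delta+o(\delta)$ if the reports are ignored. It is $1+\frac43\delta+o(\delta)$ for deterministic mechanisms that see the reports as a multi-set. It is $1+\delta+o(\delta)$ for mechanisms that may randomize, match reports to predictions, or do both. Thus the matching strictly helps deterministic mechanisms, and to first order it is worth exactly as much as randomization.

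## 1 Introduction

In single-facility location, $n$ agents report points in $\mathbb R^d$, and a mechanism places a facility so as to minimize their total distance to it. The optimal location is the geometric median, which agents can manipulate when $d\ge2$ [9].

Barak, Gupta and Talgam-Cohen [3] proposed giving the mechanism a prediction of each agent's location. They proved that if at most a $\delta$-fraction of the predictions are wrong, then the geometric median of the predictions is a $(1+\frac{4\delta}{1-2\delta})$-approximation. This analysis is tight for their mechanism. We ask how well any mechanism can do.

**Example 1 (Two towns).** The predictions place the agents at $(-1,0)$ and $(1,0)$, with a bare majority on the left. Their geometric median is the left town. If $\delta n$ agents have moved to the right town, this choice has ratio about $1+4\delta$. The midpoint has ratio about $1+2\delta$, and a vote between the towns finds the optimum.

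A vote has its own weakness. An agent who has moved far from the axis may still prefer the left town while being almost indifferent, and she has no reason to give up her vote.

**Matching reports to predictions.** The mechanisms of [3] never ask whose prediction is whose. Using this information is one of the open directions listed there.

**Question 1.** What is the smallest $\gamma$ for which a strategyproof mechanism has ratio $1+\gamma\delta+o(\delta)$? Does it depend on whether reports can be matched to predictions?

We answer both parts.

### 1.1 Our Model

We use the $\mathrm{MAC}(0,\delta)$ model of [3]: at most $\delta n$ predictions are wrong, the others are exact, and the mechanism knows $\delta$. A mechanism is *report-free* if it uses only the predictions. It is *anonymous* if permuting the reports, with the predictions held fixed, does not change its output distribution. Anonymous mechanisms are the ones that do not use the matching.

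### 1.2 Our Results

**Theorem 1.** *Consider one facility in Euclidean $\mathbb R^d$ with $\mathrm{MAC}(0,\delta)$ predictions and known $\delta$. Assign a coefficient $\gamma$ to each class of strategyproof mechanisms as follows.*

| Class | $\gamma$ | Upper bound | Lower bound |
|---|---|---|---|
| Report-free, deterministic or randomized | $2$ | Theorem 5 | Theorem 14 |
| Deterministic and anonymous | $4/3$ | Theorem 10 | Theorem 15 |
| Deterministic | $1$ | Theorem 8 | Theorem 14 |
| Randomized, anonymous or not | $1$ | Theorem 11 | Theorem 14 |

1. *For all $n$, $d$ and $0<\delta\le1/16$, the class contains a mechanism with ratio $1+\gamma\delta+O(\delta^{5/4})$. The hidden constant is absolute.*
2. *For every $\lambda<\gamma$ and all sufficiently small $\delta$, no mechanism in the class has ratio at most $1+\lambda\delta$, for any $d\ge2$ and any even $n\ge\delta^{-2}$.*

The lower bounds assume neither continuity nor any restriction on where the facility is placed. We also show that the coefficient is at least $2$ for mechanisms that are exactly optimal under perfect predictions (Theorem 14), and at least $2$ in general metric spaces (Proposition 16).

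These are first-order results. The hidden constant is large, so our upper bounds improve on that of [3] only for very small $\delta$. We make no claim about running time.

### 1.3 Our Techniques

**A thin region of possible optima.** Given the predictions, all possible optima lie within distance $O(\sqrt\delta)$ of one line, in units of the optimal average cost. We choose two *anchors* in this region and let the agents decide along the chord between them. The optimum need not lie on the chord, and moving it there can cost order $\delta$. The anchors are chosen so that this cost fits within the slack of the remaining analysis.

**Vetoing a prediction.** Along the chord, each prediction pulls the facility with a known strength. We let an agent cancel the pull of her own prediction if she disagrees with its direction. This halves the error that a wrong prediction can cause.

**Almost indifferent agents.** The main lower bounds use agents far from the axis, whose preferences constrain the mechanism but hardly affect the comparison of social costs. For anonymous mechanisms, we also place such agents in the predictions. One multi-set of reports can then be reached by several different deviations, and their incentive constraints conflict.

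### 1.4 Related Work

**Facility location with predictions.** Mechanism design with predictions was initiated by Agrawal et al. [1] and Xu and Lu [16]. The closest work to ours is [3]. In the plane, Barak [2] improved its guarantee to $\min\{1+\frac{4\delta}{1-2\delta},\frac4\pi\}$, which leaves the small-$\delta$ bound unchanged. To our knowledge, $4$ was the best known coefficient.

**Facility location without predictions.** The coordinate-wise median has ratio $\sqrt2$ in the plane [10, 14] and at most about $1.547$ in every dimension [11]. A random rotation gives $4/\pi$ in the plane [2]. Hastings and Ivkov [12] note that no lower bound for general randomized mechanisms was known for this objective. Fixing a small $\delta$ in Theorem 14 gives such a bound, although with a constant only slightly above $1$.

**Tools from earlier work.** Our veto mechanism is a generalized median in the sense of Moulin [15]. Its linear term plays the role of evenly spread phantom voters [5]. The region of possible optima is described by geometric quantiles [6]. Cohen et al. [7] used the fact that the sum of distances has at most one nearly flat direction, and Lemma 2 is a version of that fact. The observation that co-located agents cannot gain by deviating together appears in Lu et al. [13]. The loss caused by votes that conceal the strength of preferences is the subject of the distortion literature [4, 8].

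## 2 Preliminaries

The true profile is $X=(x_1,\dots,x_n)$ and the predicted profile is $P=(p_1,\dots,p_n)$. We call $X$ *$\delta$-close* to $P$ if $x_i\ne p_i$ for at most $\delta n$ indices. Write $|\cdot|$ for the Euclidean norm, and let $\mathrm{OPT}(X)=\min_y\sum_i|x_i-y|$.

A mechanism $M$ knows $P$ and $\delta$, and maps reports to a possibly random point. It is *strategyproof* if
$$\mathbb E|x_i-M(X)|\le\mathbb E|x_i-M(x_i',X_{-i})|$$
for all $P$, $X$, $i$ and $x_i'$, whether or not the predictions are accurate. It has *ratio* $\rho$ if $\mathbb E\sum_i|x_i-M(X)|\le\rho\cdot\mathrm{OPT}(X)$ whenever $X$ is $\delta$-close to $P$.

In Sections 3–5 we assume $0<\delta\le1/16$, and in all cost estimates there $X$ is $\delta$-close to $P$. Define the scaled costs
$$F(y)=\frac1{\delta n}\sum_i|p_i-y|,\qquad G(y)=\frac1{\delta n}\sum_i|x_i-y|.$$
Both are convex, and $G-F$ is $2$-Lipschitz. Let $y^*$ minimize $G$, and let $\mu=\delta G(y^*)=\mathrm{OPT}(X)/n$.

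## 3 The Geometry of $\delta$-Robust Location

All objects that the mechanisms take from this section are computed from $P$ and $\delta$ alone, with ties broken independently of the reports.

### 3.1 The Region of Possible Optima

Define
$$K=\{y: F(y)\le F(z)+2|y-z|\text{ for all }z\},\qquad \Omega=\operatorname{conv}K.$$
Since $G-F$ is $2$-Lipschitz, $y^*\in K$. The set $K$ is closed. It is bounded because $F(y)\ge|y|/\delta-F(0)$ and $1/\delta>2$.

If $K$ is a single point, all our mechanisms return that point, which is optimal. Otherwise, translate and rescale so that a farthest pair in $K$ is $\pm e$ with $|e|=1$. Let $\tau(y)=\langle y,e\rangle$, and let $\omega$ be the largest distance from a point of $\Omega$ to the line $\mathbb Re$. Since $\Omega$ has diameter $2$, we have $\tau(\Omega)=[-1,1]$ and $\omega\le2$. Moreover,
$$|y-z|\le|\tau(y)-\tau(z)|+2\omega\qquad(y,z\in\Omega).\tag{1}$$

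**Lemma 2.** *We have $\mu\ge1-8\delta$ and $\omega\le34\sqrt{\delta\mu}$.*

*Proof.* For $y\in K$ we have $G(y)\le G(y^*)+4|y-y^*|\le G(y^*)+8$. By convexity, the average cost $g=\delta G$ lies in $[\mu,\mu+8\delta]$ throughout $\Omega$. The first claim follows from $g(e)+g(-e)\ge2$.

Suppose $\omega>0$. Take the triangle formed by $\pm e$ and a point of $\Omega$ farthest from $\mathbb Re$. It has area $\omega$ and perimeter at most $6$, so it contains a disc of radius $r=\omega/3$. Let $o$ be the center of the disc, and let $e_1,e_2$ be orthonormal directions in its plane.

Every vector $v$ satisfies $\langle v,e_j\rangle^2\le|v|^2/2$ for some $j$. For this $j$,
$$
\begin{aligned}
(|v+re_j|+|v-re_j|)^2&=2(|v|^2+r^2)+2\sqrt{(|v|^2+r^2)^2-4r^2\langle v,e_j\rangle^2}\\
&\ge4|v|^2+2r^2.
\end{aligned}
$$
For the other index, the sum of the two norms is at least $2|v|$. Average over $v=x_i-o$. By Jensen's inequality and $g(o)\ge\mu$,
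$$4(\mu+8\delta)\ge\sum_{j=1}^2\big(g(o+re_j)+g(o-re_j)\big)\ge2\mu+\sqrt{4\mu^2+2r^2}.$$
Hence $r^2\le64\delta\mu+512\delta^2\le128\delta\mu$, where we used $\mu\ge1/2\ge8\delta$. ∎

**Corollary 3.** *Let $\gamma\in[1,2]$. Suppose that a mechanism's output $Y$ satisfies*
$$\mathbb E\,G(Y)\le G(y^*)+\gamma+13\sqrt\omega\tag{2}$$
*on every $\delta$-close profile. Then the mechanism has ratio $1+\gamma\delta+O(\delta^{5/4})$.*

*Proof.* By Lemma 2, the ratio is at most
$$1+\frac{\delta(\gamma+13\sqrt\omega)}{\mu}\le1+\frac{\gamma\delta}{1-8\delta}+78\,\delta^{5/4}\mu^{-3/4},$$
and $\mu\ge1/2$. ∎

### 3.2 Two Anchors

Fix a target coefficient $\gamma\in[1,2]$. The *$\gamma$-anchors* are
$$
\begin{aligned}
a&\in\arg\min_{y\in\Omega}\ F(y)+2\tau(y)-\gamma\ln(1+\tau(y)),\\
b&\in\arg\min_{y\in\Omega}\ F(y)-2\tau(y)-\gamma\ln(1-\tau(y)),
\end{aligned}
$$
where $-\ln0=+\infty$. Put $t_a=\tau(a)$ and $t_b=\tau(b)$, and set
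$$\alpha=1+t_a>0,\quad\beta=1-t_b>0,\quad w=t_b-t_a,\quad s_a=\frac\gamma\alpha-2,\quad s_b=2-\frac\gamma\beta.$$
First-order optimality gives, for all $y\in\Omega$,
$$F(y)\ge F(a)+s_a(\tau(y)-t_a),\qquad F(y)\ge F(b)+s_b(\tau(y)-t_b).\tag{3}$$
Combining (3) and (1) with the Lipschitz bound on $G-F$, we get
$$G(b)-G(y)\le\frac\gamma\beta(\tau(y)-t_b)+4\omega\le\gamma+4\omega\qquad(y\in\Omega,\ \tau(y)\ge t_b).\tag{4}$$
So $b$ is good enough whenever the optimum is to its right.

**Lemma 4.** *If $w\le0$, then $Y=b$ satisfies (2). If $w>0$, then*
$$0\le s_b-s_a=4-\frac\gamma\alpha-\frac\gamma\beta\le4-\frac{4\gamma}{2-w},\tag{5}$$
*and in particular $w\le2-\gamma$.*

*Proof.* Take $y=b$ in the first inequality of (3) and $y=a$ in the second. Adding them gives $(s_b-s_a)w\ge0$. If $w>0$, then (5) follows from $\alpha+\beta=2-w$ and $1/\alpha+1/\beta\ge4/(\alpha+\beta)$.

Let $w\le0$. By (4), we may assume $D=t_b-\tau(y^*)\ge0$. Note that $D\le\alpha$. If $w<0$ then $s_b\le s_a$, and if $w=0$ then $F(a)=F(b)$. In either case, (3) gives $F(b)-F(y^*)\le s_aD$. Therefore
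$$G(b)-G(y^*)\le(s_a+2)D+4\omega\le\gamma+4\omega,$$
which implies (2) because $\omega\le2$. ∎

For $\gamma=2$, the case $w>0$ is impossible. This proves our first upper bound.

**Theorem 5.** *Returning the $2$-anchor $b$ is a deterministic report-free mechanism with ratio $1+2\delta+O(\delta^{5/4})$.*

### 3.3 Reducing to the Chord

All remaining mechanisms return $b$ when $w\le0$, so assume from now on that $w>0$. Define
$$c(t)=a+\frac{t-t_a}{w}(b-a),\qquad\sigma=\frac{|b-a|}{w}.$$
Then $\tau(c(t))=t$ and $\sigma\ge1$. By (1),
$$(\sigma-1)w\le2\omega.\tag{6}$$

Let $\bar G$ be the affine function with $\bar G(t_a)=G(a)$ and $\bar G(t_b)=G(b)$. For $t\in[t_a,t_b]$, the value $\bar G(t)$ is the cost of the lottery over $\{a,b\}$ with mean $c(t)$. We first compare this lottery with points off the chord.

**Lemma 6.** *If $y\in\Omega$ and $t=\tau(y)\in[t_a,t_b]$, then*
$$\bar G(t)-G(y)\le\frac{1-t}{1-t_a}+4\omega.$$

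*Proof.* Put $\theta=(t_b-t)/w$. By (3),
$$\theta F(a)+(1-\theta)F(b)-F(y)\le(s_b-s_a)w\,\theta(1-\theta).$$
For any point $x$, let $J(x)=\theta|x-a|+(1-\theta)|x-b|-|x-y|$. The triangle inequality and (1) give $J(x)\le2w\theta(1-\theta)+2\omega$. Convexity and (1) give $J(x)\ge-|c(t)-y|\ge-2\omega$. Replacing the at most $\delta n$ wrong predictions by the true locations therefore yields
$$\bar G(t)-G(y)\le(s_b-s_a+2)w\,\theta(1-\theta)+4\omega.$$

Write $u=2-w$. By (5) and $\gamma\ge1$,
$$(s_b-s_a+2)w\le\Big(6-\frac4u\Big)(2-u)=16-6u-\frac8u\le16-8\sqrt3<\frac94.$$
Also $1/\beta\le4-1/\alpha$ by (5), so
$$\frac{\beta+w}{\beta}\le(2-\alpha)\Big(4-\frac1\alpha\Big)=9-4\alpha-\frac2\alpha\le9-4\sqrt2<4.$$
Finally, using $(3\theta-1)^2\ge0$ for the first step,
$$\frac94\theta(1-\theta)\le\theta+\frac{1-\theta}4\le\theta+(1-\theta)\frac\beta{\beta+w}=\frac{1-t}{1-t_a}.\qquad∎$$

The next lemma lets us analyze a mechanism by comparisons along the chord alone.

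**Lemma 7.** *Let $\Gamma$ be either $t\mapsto G(c(t))$ or $\bar G$. Suppose that $\hat t\in[t_a,t_b]$ satisfies*
$$
\Gamma(\hat t)-\Gamma(t)\le2\omega+
\begin{cases}
\gamma(t-\hat t)/(1-\hat t)&\text{for }t\in[\hat t,t_b],\\
\gamma(\hat t-t)/(1+\hat t)&\text{for }t\in[t_a,\hat t].
\end{cases}\tag{7}
$$
*Then $\Gamma(\hat t)\le G(y^*)+\gamma+13\sqrt\omega$.*

*Proof.* For both choices of $\Gamma$, we have $G(c(t))\le\Gamma(t)\le\bar G(t)$ on $[t_a,t_b]$. Since $\omega\le2$, we have $6\omega\le9\sqrt\omega$. Let $t^*=\tau(y^*)$. Replacing $e$ by $-e$ exchanges the anchors, so we may assume $t^*\ge\hat t$.

If $t^*\le t_b$, then (7) and Lemma 6 give
$$\Gamma(\hat t)-G(y^*)\le\gamma\frac{t^*-\hat t}{1-\hat t}+\frac{1-t^*}{1-t_a}+6\omega\le\gamma+6\omega,$$
because $\gamma\ge1$ and $t_a\le\hat t$.

Now let $t^*>t_b$, and put $\ell=t_b-\hat t$. By (7),
$$\Gamma(\hat t)-G(b)\le\frac{\gamma\ell}{1-\hat t}+2\omega.\tag{8}$$
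Suppose $\ell\le\sqrt\omega$. By (5), $\gamma/(1-\hat t)\le\gamma/\beta\le4$. Adding (4) to (8) bounds $\Gamma(\hat t)-G(y^*)$ by $\gamma+4\sqrt\omega+6\omega$.

Suppose instead that $\ell>\sqrt\omega$. Let $\nu=\ell/(t^*-\hat t)\in[\ell/2,1)$ and $z=(1-\nu)c(\hat t)+\nu y^*$. Then $z\in\Omega$ and $\tau(z)=t_b$, so (4) gives $G(b)\le G(z)+4\omega$. By convexity and (8),
$$\nu\big(\Gamma(\hat t)-G(y^*)\big)\le\Gamma(\hat t)-G(z)\le\frac{\gamma\ell}{1-\hat t}+6\omega.$$
Dividing by $\nu$ and using $t^*\le1$ gives the bound $\gamma+12\omega/\ell\le\gamma+12\sqrt\omega$. ∎

## 4 Deterministic Mechanism Design

### 4.1 Using the Matching

For a point $x$, let $c(\pi(x))$ be its orthogonal projection onto the line through $a$ and $b$. Let $\phi_x(t)$ be the right derivative of $t\mapsto|x-c(t)|$. This function is nondecreasing and right-continuous. It lies in $[-\sigma,0]$ for $t<\pi(x)$, and in $[0,\sigma]$ for $t\ge\pi(x)$.

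> **Algorithm 1: Veto-Median**
>
> 1. Compute the $1$-anchors.
> 2. For each agent $i$, define
> $$h_i(t)=\begin{cases}\min\{\phi_{p_i}(t),0\}&\text{if }t<\pi(x_i),\\ \max\{\phi_{p_i}(t),0\}&\text{if }t\ge\pi(x_i).\end{cases}$$
> 3. Let $H(t)=\frac1{\delta n}\sum_ih_i(t)$. Let $\hat t$ be the smallest $t\in[t_a,t_b]$ with $H(t)+t\ge0$, or $t_b$ if there is none.
> 4. Return $c(\hat t)$.

Each $h_i$ is nondecreasing and right-continuous, so $\hat t$ is well defined.

**Theorem 8.** *Veto-Median is strategyproof and has ratio $1+\delta+O(\delta^{5/4})$.*

*Proof.* Agent $i$'s cost increases with $|\hat t-\pi(x_i)|$. Suppose $\pi(x_i)<\hat t$. At every $t\ge\pi(x_i)$, her truthful report already gives $h_i(t)$ the larger of its two possible values. After any misreport, $H(t)+t$ therefore remains negative on $[\max\{t_a,\pi(x_i)\},\hat t)$, and by monotonicity on all of $[t_a,\hat t)$. So she cannot decrease $\hat t$. If $\pi(x_i)>\hat t$, then $h_i(\hat t)$ already takes the smaller of its possible values, so she cannot increase $\hat t$. This proves strategyproofness.

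Let $\Gamma(t)=G(c(t))$, with right derivative $\Gamma'$. If $x_i=p_i$, then $h_i=\phi_{x_i}$. Otherwise, $h_i(t)$ and $\phi_{x_i}(t)$ both lie in $[-\sigma,0]$ or both lie in $[0,\sigma]$. Hence $|\Gamma'-H|\le\sigma$.

By monotonicity and the choice of $\hat t$, we have $H\ge-\hat t$ on $[\hat t,t_b)$ and $H\le-\hat t$ on $[t_a,\hat t)$. Thus
$$\Gamma'\ge-\sigma-\hat t\ \text{ on }[\hat t,t_b),\qquad\Gamma'\le\sigma-\hat t\ \text{ on }[t_a,\hat t).\tag{9}$$
Integrate and use (6). The difference $\Gamma(\hat t)-\Gamma(t)$ is at most $(1+\hat t)(t-\hat t)+2\omega$ for $t\ge\hat t$, and at most $(1-\hat t)(\hat t-t)+2\omega$ for $t\le\hat t$. Since $(1+\hat t)(1-\hat t)\le1$, this gives (7) with $\gamma=1$. Lemma 7 and Corollary 3 complete the proof. ∎

**Remark (approximately correct predictions).** Suppose the good predictions are accurate only up to distance $\varepsilon$. Moving those agents onto their predictions changes each $\pi(x_i)$ by at most $\varepsilon/\sigma$. Each of the two versions of $H$, evaluated at $t+\varepsilon/\sigma$, is then at least the other version at $t$. So the output moves by at most $\varepsilon$, and Theorem 8 holds with an additive cost of $O(\varepsilon n)$.

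### 4.2 Without the Matching

Our anonymous mechanisms hold a vote between the anchors. Let $N(X)$ be the number of agents with $|x_i-a|\le|x_i-b|$.

> **Algorithm 2: Anchor-Vote$(\gamma,T)$**
>
> 1. Compute the $\gamma$-anchors and the score
> $$S=\frac{F(b)-F(a)}w+\sigma\,\frac{N(X)-N(P)}{\delta n}.$$
> 2. Return $a$ if $S\ge T$, and $b$ otherwise.

For any threshold $T$ independent of the reports, this mechanism is anonymous. It is strategyproof because a vote for an anchor can only help that anchor.

**Lemma 9.** *The slope of $\bar G$ differs from $S$ by at most $\sigma$.*

*Proof.* For every point $x$, the quantity
$$q(x)=\frac{|x-b|-|x-a|}w-\sigma\cdot\mathbf 1\big[|x-a|\le|x-b|\big]$$
lies in $[-\sigma,0]$. The slope minus $S$ equals $\frac1{\delta n}\sum_i(q(x_i)-q(p_i))$, and at most $\delta n$ terms are nonzero. ∎

**Theorem 10.** *Anchor-Vote with $\gamma=4/3$ and $T=1-\gamma/(1-t_a)$ is deterministic, anonymous and strategyproof, with ratio $1+\frac43\delta+O(\delta^{5/4})$.*

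*Proof.* We verify (7) for $\Gamma=\bar G$. If the output is $a$, then $1-S\le\gamma/(1-t_a)$. By Lemma 9 and (6),
$$\bar G(t_a)-\bar G(t)\le(1-S)(t-t_a)+2\omega,$$
which gives (7) with $\hat t=t_a$.

By Lemma 4, $w\le2/3$. Therefore
$$\frac\gamma{1-t_a}+\frac\gamma{1+t_b}\ge\frac{4\gamma}{2+w}\ge2.$$
If the output is $b$, it follows that $1+S<2-\gamma/(1-t_a)\le\gamma/(1+t_b)$. Now $\bar G(t_b)-\bar G(t)\le(1+S)(t_b-t)+2\omega$ gives (7) with $\hat t=t_b$. Apply Lemma 7 and Corollary 3. ∎

## 5 Randomized Mechanism Design

A random threshold gives the coefficient $1$ without the matching.

**Theorem 11.** *Anchor-Vote with $\gamma=1$ and $T$ uniform on $[-t_b,-t_a]$ is anonymous and is strategyproof for every realization of $T$. It has ratio $1+\delta+O(\delta^{5/4})$.*

*Proof.* Let $\hat t$ be the point of $[t_a,t_b]$ nearest to $-S$. The output is $b$ with probability $(\hat t-t_a)/w$, so its expected scaled cost is $\bar G(\hat t)$. If $\hat t<t_b$ then $S\ge-\hat t$, and if $\hat t>t_a$ then $S\le-\hat t$. By Lemma 9, the function $\Gamma=\bar G$ satisfies (9). The proof now ends as in Theorem 8. ∎

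## 6 Lower Bounds

### 6.1 The Instances

Let $d\ge2$, let $\delta$ be small, and let $n\ge\delta^{-2}$ be even. Put $m=\lfloor\delta n\rfloor$ and $\eta=\delta^{1/4}$. In the first two coordinates, define
$$L=(-1,0),\quad R=(1,0),\quad L^\circ=(-\eta^{-1},\eta^{-2}),\quad R^\circ=(\eta^{-1},\eta^{-2}),\quad W_z=(z,\eta^{-1}).$$
Fix a finite set $Z\subset[-1,1]$ independent of $\delta$. The prediction $P$ places $2m$ agents at $W_z$ for each $z\in Z$, and splits the others evenly between $L$ and $R$. A profile is *admissible* if it is $\delta$-close to $P$ and uses only the points above.

Let $M$ be a strategyproof mechanism with ratio $1+\lambda\delta$, where $0\le\lambda\le2$. Hidden constants below depend only on $|Z|$. For a point $y$, let $\bar y$ be the nearest point of the segment $LR$. Let $t(X)\in[-1,1]$ be the expected first coordinate of $\overline{M(X)}$.

The first lemma records the consequences of the approximation guarantee.

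**Lemma 12.** *Let $X$ be admissible and let $Y=M(X)$. Write the number of agents at $R$ minus the number at $L$ as $s\delta n$. Then*
$$\mathbb E|Y-\bar Y|=O(\eta^2)\qquad\text{and}\qquad|s|-s\,t(X)\le\lambda+O(\eta).$$

*Proof.* Let $g$ be the average cost for $X$, and let $\mu=\min g$. Then $\mu\le g(0)\le1+O(\delta\eta^{-2})=1+O(\eta^2)$.

For $r=|y-\bar y|$, we have $|y-L|+|y-R|\ge2\sqrt{1+r^2}$. This is Minkowski's inequality when $|y_1|\le1$. Otherwise the left side is at least $r+\sqrt{4+r^2}$, which suffices.

Pair agents at $L$ with agents at $R$, leaving a fraction $q=O(\delta)$ of all agents unpaired. Then
$$g(y)\ge g(\bar y)+(1-q)\big(\sqrt{1+r^2}-1\big)-qr.$$
Put $\bar r=\mathbb E|Y-\bar Y|$, which is finite because the expected cost is. By Jensen's inequality,
$$\lambda\delta\mu\ge\big[\mathbb E\,g(\bar Y)-\mu\big]+(1-q)\big(\sqrt{1+\bar r^2}-1\big)-q\bar r.$$
The bracket is nonnegative and $\sqrt{1+\bar r^2}-1\ge\min\{\bar r,\bar r^2\}/3$. Hence $\bar r=O(\sqrt\delta)=O(\eta^2)$. The bracket is therefore at most $\delta(\lambda+O(\eta^2))$.

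At the point $(t,0)$ of the segment, the agents at $L$ and $R$ contribute a constant minus $s\delta t$ to $g$. The other agents form an $O(\delta)$ fraction, and their costs are $O(\eta)$-Lipschitz in $t$. Since $\mu\le\min\{g(L),g(R)\}$, the bracket is at least $\delta(|s|-s\,t(X)-O(\eta))$. ∎

The second lemma records the consequences of strategyproofness.

**Lemma 13.** *Let $X$ and $X'$ be admissible, where $X'$ arises from $X$ by moving some agents who are all located at a point $u$.*

1. *If $u\in\{L,L^\circ\}$, then $t(X)\le t(X')+O(\eta)$. If $u\in\{R,R^\circ\}$, then $t(X)\ge t(X')-O(\eta)$.*
2. *If $u=W_z$ and $M$ is deterministic, then $(t(X)-z)^2\le(t(X')-z)^2+O(\eta)$.*

*Proof.* Move the agents one at a time. By strategyproofness, no step decreases the expected distance from $u$ to the facility. By Lemma 12,
$$\mathbb E\big|u-\overline{M(X)}\big|\le\mathbb E\big|u-\overline{M(X')}\big|+O(\eta^2).$$
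For $t\in[-1,1]$, the distance from $L$ to $(t,0)$ is $1+t$. The distance from $L^\circ$ has derivative
$$\frac{t+\eta^{-1}}{\sqrt{(t+\eta^{-1})^2+\eta^{-4}}}=\eta+O(\eta^2),$$
so it equals $|L^\circ|+\eta t+O(\eta^2)$. These expressions and their mirror images prove the first part. For the second part, multiply the displayed inequality between distances by the sum of the two distances, which is $O(\eta^{-1})$. ∎

### 6.2 Randomized Mechanisms

**Theorem 14.** *Let $d\ge2$, let $\delta$ be sufficiently small, and let $n\ge\delta^{-2}$ be even. Every strategyproof mechanism, possibly randomized, has ratio at least $1+\delta-O(\delta^{5/4})$. The bound becomes $1+2\delta-O(\delta^{5/4})$ if the mechanism is report-free, or if it is exactly optimal whenever $X=P$.*

*Proof.* Take $Z=\emptyset$. By symmetry, assume $t(P)\le0$. Obtain $X$ from $P$ by moving $m$ agents from $L$ to $L^\circ$. Moving them back gives $P$, so Lemma 13 implies $t(X)\le O(\eta)$. Here $s=1-O(\delta)$, and Lemma 12 gives $\lambda\ge1-O(\eta)$.

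If $M$ is report-free, move these agents to $R$ instead. Then $t(X)=t(P)\le0$ and $s=2-O(\delta)$, so $\lambda\ge2-O(\eta)$.

If $M$ is optimal under perfect predictions, change $P$ to have $n/2+1$ agents at $L$ and $n/2-1$ at $R$. The proofs of both lemmas are unaffected. The unique optimum for $P$ is $L$, so $t(P)=-1$. Moving $m$ agents from $L$ to $L^\circ$ now gives $t(X)\le-1+O(\eta)$ and $s=1-O(\delta)$. Again $\lambda\ge2-O(\eta)$. ∎

### 6.3 Deterministic Anonymous Mechanisms

**Theorem 15.** *Fix $\lambda<4/3$. For all sufficiently small $\delta$, every $d\ge2$ and every even $n\ge\delta^{-2}$, no deterministic anonymous strategyproof mechanism has ratio $1+\lambda\delta$.*

*Proof.* Suppose $M$ is such a mechanism. We may assume $\lambda\ge1$. Put $\zeta=(4/3-\lambda)/12$ and $Z=\zeta\mathbb Z\cap[-1,1]$. The $o(1)$ terms below tend to zero with $\delta$, uniformly in $n$, $d$ and $M$.

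By anonymity, we treat profiles as multi-sets. A multi-set is admissible if some ordering of it is, and Lemmas 12 and 13 apply to such multi-sets.

**Step 1: Three separated outcomes.** For $0\le k\le m$, let $P_k^+$ arise from $P$ by moving $k$ agents from $L$ to $R$. Define $P_k^-$ by moving $k$ agents from $R$ to $L$.

Starting from $P_k^+$, move another $m-k$ agents from $L$ to $L^\circ$. The resulting profile $X$ is admissible and has $s=1+k/m-o(1)$. By Lemmas 13 and 12,
$$t(P_k^+)\ge t(X)-o(1)\ge1-\frac\lambda{1+k/m}-o(1).\tag{10}$$
The same lower bound holds for $-t(P_k^-)$. Taking $k=0$ shows that $t_0=t(P)$ satisfies $|t_0|\le\lambda-1+o(1)<1/3$.

Set
$$k_\pm=\Big\lfloor\frac{1\pm3t_0}2\,m\Big\rfloor,\qquad t_\pm=t\big(P^\pm_{k_\pm}\big).$$
Then $k_\pm\ge0$ and $k_++k_-\le m$. By (10),
$$t_+-t_0\ge\frac{1-t_0^2-2\lambda/3}{1+t_0}-o(1)\ge\frac34\Big(\frac89-\frac{2\lambda}3\Big)-o(1)=6\zeta-o(1).$$
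The same bound holds for $t_0-t_-$. For small $\delta$, both gaps are therefore at least $5\zeta$.

Let $\bar t=(t_-+t_+)/2$. Choose $z_+\in Z\cap[\bar t+\zeta,\bar t+2\zeta]$ and $z_-\in Z\cap[\bar t-2\zeta,\bar t-\zeta]$. Then
$$t_0+t_+-2z_+\ge\zeta,\qquad t_-+t_+-2z_-\ge2\zeta,\tag{11}$$
and the mirror images of these inequalities also hold.

**Step 2: Moves that cannot change the outcome.** Let $X$ and $X'$ be admissible, where $X'$ arises from $X$ by moving agents from $W_z$ to $L$. We claim that
$$t(X)+t(X')-2z\ge\zeta/2\quad\Longrightarrow\quad t(X')=t(X)+o(1).\tag{12}$$
Applying Lemma 13 to the reverse move gives $t(X')\le t(X)+o(1)$. Applying it to the forward move gives
$$\big(t(X)-t(X')\big)\big(t(X)+t(X')-2z\big)\le o(1).$$
Together these prove (12). Its mirror image holds for moves from $W_z$ to $R$.

**Step 3: Two routes to one profile.** Define three profiles from $P$:

- $U_+$ moves $k_+$ agents from $W_{z_+}$ to $R$.
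- $U_-$ moves $k_-$ agents from $W_{z_-}$ to $L$.
- $Q$ makes both moves.

All three are admissible because $k_++k_-\le m$.

We can return from $U_+$ to $P$ by moving agents away from $R$. Hence $t(U_+)\ge t_0-o(1)$ by Lemma 13. As a multi-set, $U_+$ also arises from $P^+_{k_+}$ by moving $k_+$ agents from $W_{z_+}$ to $L$. This is where anonymity is essential. By (11) and (12), and then by symmetry,
$$t(U_+)=t_++o(1),\qquad t(U_-)=t_-+o(1).$$

Next, we can pass from $Q$ to $U_-$ by moving agents away from $R$, so $t(Q)\ge t_--o(1)$. Also, $Q$ arises from $U_+$ by moving agents from $W_{z_-}$ to $L$. Applying (11) and (12) again gives $t(Q)=t_++o(1)$.

The mirror argument gives $t(Q)=t_-+o(1)$. This contradicts $t_+-t_-\ge10\zeta$. ∎

This completes the proof of Theorem 1.

### 6.4 General Metric Spaces

The guarantee of [3] for the $1$-median holds in every metric space. The coefficient $1$ does not extend that far.

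**Proposition 16.** *For every $\lambda<2$ and all sufficiently small $\delta$, there are a finite metric space and a number of agents for which no strategyproof mechanism, even a randomized one, has ratio $1+\lambda\delta$.*

*Proof.* Take $n\ge\delta^{-2}$, keep $m$ and $\eta$ as above, and fix a large integer $k$. The space consists of *sites* $v_1,\dots,v_k$ and *homes*. The homes are $q_j,q_j^\circ$ for $j\le k$, together with $n-km$ further points.

Distinct sites are at distance $2$, as are distinct homes. Every home is at distance $1$ from every site, except that $q_j$ is at distance $3$ from $v_j$ and $q_j^\circ$ is at distance $1+\eta$ from $v_j$. This is a metric: all nonzero distances are at least $1$, and every two-step path from $q_j$ to $v_j$ contains a step of length $2$.

Predict $m$ agents at each $q_j$ and one agent at each further home. Suppose a strategyproof mechanism has ratio $1+\lambda\delta$. On this profile, it selects some $v_j$ with probability at most $1/k$. Form a second profile by moving the agents at $q_j$ to $q_j^\circ$.

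In both profiles, each site has average cost at most $1+2\delta$, and each home has average cost at least $2-2\delta$. So a home is selected with probability $O(\delta)$. Let $p$ be the probability of $v_j$ in the second profile. The moved agents cannot gain by jointly reporting $q_j$, so $\eta p\le\eta/k+O(\delta)$.

In the second profile, $v_j$ has average cost $1+\eta m/n$, while every other point has average cost at least $1+2m/n$. Hence $\lambda\ge2(1-1/k)-o(1)$, a contradiction for large $k$. ∎

## 7 Conclusion and Future Directions

For one Euclidean facility and a known, small error fraction, the optimal coefficient of $\delta$ is $1$. Either randomization or the matching between reports and predictions attains it, and with neither the optimum is $4/3$.

The exact ratio for fixed $\delta$ remains open, as does the right order of the error term. In general metric spaces, the best coefficient lies between $2$ and $4$. It would also be interesting to know whether the matching helps when there are two or more facilities.
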